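# A SHORT CONVERGENCE PROOF FOR INEXACT SUBGRADIENT METHODS IN QUASI-CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu, Yang and Sim bounded the lower limit of the objective values produced by an inexact subgradient method for quasi-convex minimization. Their theorem assumes a Hölder condition, bounded errors and noise, and either a compact constraint set or generalized weak sharp minima with low noise. We derive both cases, for constant and diminishing stepsizes, from one elementary lemma. The proof tracks the distance to the solution set rather than its square, and it needs no preliminary bound on the iterates. It also reduces the stepsize term in the tolerance from $v(1+R)^2/2$ to $v/2$, where $v$ is the stepsize and $R$ is the noise level. Under the same assumptions and with diminishing stepsizes, the lemma also gives their convergence results in iterates, without upper semi-continuity.

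**Keywords** subgradient method, quasi-convex optimization, noise, Hölder condition, weak sharp minima.

## 1 Introduction

The analysis of normalized subgradient methods goes back to Shor [12] and Polyak [11]. It rests on a geometric fact: while the objective value is large, the hyperplane through the current point normal to the subgradient stays far from every minimizer. This fact involves only sublevel sets, so it extends to quasi-convex functions; see Konnov [8], Kiwiel [6, Lemma 6] and Nesterov [10, Lemma 1]. Grimmer [3] gives a concise account for convex functions.

Nedić and Bertsekas [9] studied convex problems in which the subgradients carry persistent deterministic noise. Hu, Yang and Sim [5] extended their results to the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in X, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ quasi-convex and $X$ closed and convex. As in [5], the solution set $X^*$ is taken to be nonempty and compact, and $f_*$ is the optimal value. The main result of [5] is an explicit bound on $\liminf_k f(x_k)-f_*$ under a Hölder condition and bounded errors and noise. It has four parts [5, Theorems 3.1, 3.2, 4.1 and 4.2]. The stepsize is constant or diminishing, and either $X$ is compact or $f$ has generalized weak sharp minima and the noise is low.

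Yu et al. [13] and Hu, Li and Yu [4] later derived convergence from an abstract inequality for squared distances. The inequality in [4] allows an error in the level of the sublevel set, but it has no term for persistent noise in the direction. Bolte et al. [1, Theorem 3] handle such noise without a compact constraint set, for functions that are convex, Lipschitz, coercive and semialgebraic. Neither result contains the theorem of [5].

Most of the work in [5] lies in the noncompact case. Expanding the squared distance produces a noise term proportional to the distance itself. The authors therefore introduce a perturbed tolerance and prove that it is continuous in its parameters. They then show by induction that the iterates are bounded, obtain a uniform decrease from a Taylor estimate, and remove the perturbation.

In this paper we prove all four parts from one lemma, without those steps. We test the quasi-subgradient at a single point, chosen so that the noiseless step reduces the distance to $X^*$ by more than the noise can add. A rescaling shows that it suffices to check one numerical inequality at one objective level, however far away the iterate is. In the compact case the original proof is already short and the saving is modest. The main gain is that the noncompact case now follows from the same argument.

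Testing at a point $x^*+\rho u$, with $x^*$ optimal and $u$ the unit subgradient, is the classical device mentioned above. Separating an error from an exact step by the triangle inequality is standard for perturbed Fejér iterations (see [2]). Our contribution is the choice of $\rho$ that joins these two ideas, together with the rescaling. No result of [5] is used. We do not treat its finite convergence results or its efficiency estimates.

Section 2 fixes notation and recalls the method. Section 3 proves the main theorem. Section 4, which is not needed for that proof, deduces convergence in iterates.

## 2 Preliminaries

### 2.1 Notation and terminology

We use the Euclidean inner product and norm on $\mathbb R^n$. The closed unit ball is $B$, the distance from $x$ to a set $Z$ is $\operatorname{dist}(x,Z)$, and the closure of $Z$ is $\operatorname{cl}Z$. The projection onto $X$ is written $P_X$; it is nonexpansive.

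Quasi-convexity means that $f((1-\lambda)x+\lambda y)\le\max\{f(x),f(y)\}$ for all $x,y$ and all $\lambda\in[0,1]$. For $\epsilon\ge0$, the $\epsilon$-quasi-subdifferential of [5] is

$$\bar\partial^*_\epsilon f(x)=\{g:\ \langle g,y-x\rangle\le0\ \text{ whenever } f(y)<f(x)-\epsilon\}. \tag{2.1}$$

This cone contains a unit vector, because the convex set $\{y:f(y)<f(x)-\epsilon\}$ does not contain $x$.

### 2.2 Inexact subgradient method

From $x_0\in X$, the method of [5] computes

$$x_{k+1}=P_X\big(x_k-v_k(u_k+r_k)\big),\qquad u_k\in\bar\partial^*_{\epsilon_k}f(x_k),\quad\|u_k\|=1, \tag{2.2}$$

with errors $\epsilon_k\ge0$ and noise vectors $r_k$. We assume throughout that

$$v_k>0,\qquad\sum_{k=0}^\infty v_k=\infty,\qquad v:=\limsup_{k\to\infty}v_k<\infty. \tag{2.3}$$

This covers the *constant stepsize rule* ($v_k\equiv v>0$) and the *diminishing stepsize rule* ($v=0$). For a sequence generated by (2.2), we write

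$$z_k:=f(x_k)-f_*,\qquad t_k:=\operatorname{dist}(x_k,X^*).$$

## 3 Convergence in objective values

Two assumptions are common to all parts of the theorem.

**Assumption 1** (Hölder condition). *There are $p,\mu>0$ with $f(x)-f_*\le\mu\operatorname{dist}(x,X^*)^p$ for all $x\in\mathbb R^n$.*

**Assumption 2** (bounded noise and errors). *There are $R,\epsilon\ge0$ with $\|r_k\|\le R$ for all $k$ and $\limsup_k\epsilon_k=\epsilon$.*

### 3.1 The basic inequality

**Lemma 3.1.** *Let Assumptions 1–2 hold, and let $w>0$ and $\tau\ge0$ satisfy*

$$\epsilon+\mu(R\tau+v/2)^p<w, \tag{3.1}$$

$$t_k\le\tau\,(z_k/w)^{1/p}\quad\text{whenever } z_k\ge w. \tag{3.2}$$

*Then there are $\sigma>R$ and $k_0$ such that*

$$t_{k+1}\le t_k-(\sigma-R)v_k\quad\text{whenever } k\ge k_0\text{ and }z_k\ge w. \tag{3.3}$$

*Consequently, $z_k<w$ for infinitely many $k$.*

*Proof.* By (3.1), we can choose $\sigma>R$ and $k_0$ so that $\epsilon_k+\mu(\sigma\tau+v_k/2)^p<w$ for all $k\ge k_0$. Take $k\ge k_0$ with $z_k\ge w$. Let $x^*$ be a point of $X^*$ nearest to $x_k$, and put

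$$\rho:=\sigma t_k+v_k/2.$$

Assumption 1, (3.2) and $z_k/w\ge1$ give

$$\epsilon_k+f(x^*+\rho u_k)-f_*\ \le\ \epsilon_k+\mu\rho^p\ \le\ \frac{z_k}{w}\Big(\epsilon_k+\mu(\sigma\tau+v_k/2)^p\Big)\ <\ z_k.$$

So (2.1) applies to $y=x^*+\rho u_k$ and yields $\langle u_k,x_k-x^*\rangle\ge\rho$. Hence $t_k\ge\rho>0$ and

$$\|x_k-v_ku_k-x^*\|^2\le t_k^2-2v_k\rho+v_k^2=t_k\,(t_k-2\sigma v_k). \tag{3.4}$$

The two factors on the right are therefore nonnegative, and their geometric mean is at most their average $t_k-\sigma v_k$. By nonexpansiveness of $P_X$ and the triangle inequality,

$$t_{k+1}\le\|x_k-v_ku_k-x^*\|+v_k\|r_k\|\le t_k-\sigma v_k+Rv_k.$$

This is (3.3). If $z_k\ge w$ for all large $k$, then (3.3) and $\sum v_k=\infty$ force $t_k\to-\infty$, which is impossible. ∎

### 3.2 Convergence for a compact $X$

**Assumption 3.** *$X$ is compact, and $d$ satisfies $\|x_k-x\|\le d$ for all $x\in X$ and all $k$.*

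**Theorem 3.1.** *Under Assumptions 1–3 and the stepsize condition (2.3),*

$$\liminf_{k\to\infty}f(x_k)\le f_*+\mu(Rd+v/2)^p+\epsilon.$$

*Proof.* Since $t_k\le d$, Lemma 3.1 applies with $\tau=d$ and any $w>\epsilon+\mu(Rd+v/2)^p$. ∎

As $v/2\le v(1+R)^2/2$, this contains [5, Theorem 3.1]. The case $v=0$ is [5, Theorem 3.2].

### 3.3 Convergence for $f$ with generalized weak sharp minima

Here $X$ may be unbounded, and Assumption 3 is replaced by the next two.

**Assumption 4** (generalized weak sharp minima). *There are $\eta>0$ and a function $g:\mathbb R_+\to[p,\infty)$ with*

$$f(x)-f_*\ge\eta\operatorname{dist}(x,X^*)^{g(\operatorname{dist}(x,X^*))}\quad\text{for all }x\in X.$$

**Assumption 5** (low noise). *$\mu R^p<\eta$.*

In [5], $g$ must also be bounded and tend to $p$ at infinity. We need neither condition.

**Definition 3.1.** *Let $E:=\{1/g(\operatorname{dist}(x,X^*)):x\in X\}\subseteq(0,1/p]$. For $a\ge0$, set*

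$$z^*(a):=\sup\Big\{z\ge0:\ z\le\epsilon+\mu\big(a+R(z/\eta)^\beta\big)^p\ \text{ for some }\beta\in E\Big\}. \tag{3.5}$$

The function $z^*$ is nonnegative and nondecreasing. The tolerance $z^*_{v,0}$ defined in [5, (4.4)] is exactly $z^*\big(v(1+R)^2/2\big)$. Thus the next theorem contains [5, Theorems 4.1 and 4.2].

**Theorem 3.2.** *Under Assumptions 1, 2, 4, 5 and the stepsize condition (2.3), $z^*(a)$ is finite for every $a\ge0$, and*

$$\liminf_{k\to\infty}f(x_k)\le f_*+z^*(v/2).$$

*Proof.* For $z>0$, the inequality in (3.5) reads $\Phi_\beta(z)\ge1$, where

$$\Phi_\beta(z):=\epsilon z^{-1}+\mu\big(az^{-1/p}+R\eta^{-\beta}z^{\beta-1/p}\big)^p,\qquad 0\le\beta\le1/p.$$

For $z\ge\eta$ we have

$$\Phi_\beta(z)\le\Phi_{1/p}(z),\qquad\text{and}\qquad\lim_{z\to\infty}\Phi_{1/p}(z)=\mu R^p/\eta<1. \tag{3.6}$$

Hence $z^*(a)$ is finite.

Now let $a=v/2$ and $w>z^*(a)$. Choose $\beta\in\operatorname{cl}E$ maximizing $(w/\eta)^\beta$, and let $\tau$ be the maximum. It suffices to check the two hypotheses of Lemma 3.1.

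If $z_k\ge w$, then Assumption 4 gives, with $\gamma=1/g(t_k)\in E$,

$$t_k\le(z_k/\eta)^\gamma=(w/\eta)^\gamma(z_k/w)^\gamma\le\tau(z_k/w)^{1/p}.$$

This is (3.2).

Condition (3.1) says that $\Phi_\beta(w)<1$. By (3.5) and continuity in the exponent, $\Phi_\beta\le1$ on $(z^*(a),\infty)$. Each of the three monomials in $\Phi_\beta$ is constant or strictly decreasing, so $\Phi_\beta$ is too. If it is strictly decreasing, then $\Phi_\beta(w)<1$ because $w>z^*(a)$. If it is constant, then $\Phi_\beta(w)<1$ by (3.6). ∎

The proof of the main theorem is now complete. A slightly different radius sharpens the tolerance further.

**Remark 3.1.** If $R<1$, then $v/2$ can be replaced by $(1-R^2)v/2$ in Lemma 3.1, and hence in Theorems 3.1 and 3.2. In the proof of the lemma, take $\sigma\in(R,1)$ and replace $v_k/2$ by $(1-\sigma^2)v_k/2$ throughout. The right side of (3.4) becomes $(t_k-\sigma v_k)^2$, and $t_k\ge\rho$ gives $t_k\ge(1+\sigma)v_k/2\ge\sigma v_k$. So again $\|x_k-v_ku_k-x^*\|\le t_k-\sigma v_k$, and the rest is unchanged.

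**Example 3.1** (the refined bound is attained). Let $f(x)=|x|$ and $X=\mathbb R$, with $p=\mu=\eta=1$ and $g\equiv1$. Fix $R<1$, and take $\epsilon_k=0$, $v_k\equiv v$, $r_k=Ru_k$ and $x_0=(1+R)v/2$. Then $u_k=\operatorname{sign}x_k$ and $x_{k+1}=-x_k$. Since $z^*(a)=a/(1-R)$, we get

$$f(x_k)-f_*=(1+R)v/2=z^*\big((1-R^2)v/2\big)\quad\text{for all }k.$$

## 4 Convergence in iterates

Inequality (3.3) also controls the iterates. For $w\ge0$, let $L_w:=\{x\in X:f(x)\le f_*+w\}$. The following lemma is a form of the line segment principle of convex analysis.

**Lemma 4.1.** *Let Assumption 1 hold, let $c\ge0$, and suppose that $L_{c+1}$ is bounded. For each $\delta>0$ there is $w>c$ such that $\operatorname{dist}(x,L_c)\le\delta$ for all $x\in L_w$.*

*Proof.* Otherwise there are $y_j\in L_{c+1/j}$ with $\operatorname{dist}(y_j,L_c)>\delta$. Along a subsequence, $y_j\to y\in X$ and $\operatorname{dist}(y,L_c)\ge\delta$. For $x^*\in X^*$ and $0<\lambda<1$, write

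$$\lambda y+(1-\lambda)x^*=\lambda y_j+(1-\lambda)\Big(x^*+\tfrac{\lambda}{1-\lambda}(y-y_j)\Big).$$

Quasi-convexity and Assumption 1 give

$$f\big(\lambda y+(1-\lambda)x^*\big)-f_*\le\max\Big\{c+\tfrac1j,\ \mu\big(\tfrac{\lambda}{1-\lambda}\|y-y_j\|\big)^p\Big\}.$$

The right side tends to $c$ along the subsequence, so $\lambda y+(1-\lambda)x^*\in L_c$. Letting $\lambda\to1$ gives $\operatorname{dist}(y,L_c)=0$, a contradiction. ∎

The next theorem contains [5, Theorems 3.5 and 4.5], without their hypotheses that $f$ is upper semi-continuous and that the tolerance is positive. The two-case induction in its proof follows Kiwiel [7] and Hu, Yang and Sim [5].

**Theorem 4.1.** *Let Assumptions 1–2 hold and let the stepsizes be diminishing. Suppose either that Assumption 3 holds and $c:=\mu(Rd)^p+\epsilon$, or that Assumptions 4–5 hold and $c:=z^*(0)$. Put $D:=\sup_{x\in L_c}\operatorname{dist}(x,X^*)$. Then:*

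(i) $\liminf_{k\to\infty}\operatorname{dist}(x_k,L_c)=0$;

(ii) $\lim_{k\to\infty}\operatorname{dist}(x_k,X^*+DB)=0$.

*Proof.* Every $L_w$ is bounded. This is clear under Assumption 3. Under Assumption 4, it holds because $X^*$ is compact and $\operatorname{dist}(x,X^*)\le\max\{1,(w/\eta)^{1/p}\}$ on $L_w$.

Given $\delta>0$, take $w>c$ from Lemma 4.1. The proofs of Theorems 3.1 and 3.2 show that Lemma 3.1 applies at this level $w$. Hence $x_k\in L_w$ for infinitely many $k$. For these $k$ we have $\operatorname{dist}(x_k,L_c)\le\delta$ and $t_k\le D+\delta$. As $\delta$ is arbitrary, (i) follows.

Choose $k_1\ge k_0$ such that $x_{k_1}\in L_w$ and $(1+R)v_k\le\delta$ for all $k\ge k_1$. Let $k\ge k_1$. If $z_k<w$, then $t_{k+1}\le t_k+(1+R)v_k\le D+2\delta$. If $z_k\ge w$, then $t_{k+1}\le t_k$ by (3.3). By induction, $t_k\le D+2\delta$ for all $k\ge k_1$. Thus $\limsup_kt_k\le D$, which is (ii). ∎
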